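# Circuit Width and the Complexity of Learning Utilities and Capacities in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn both the utilities and the capacities in a strongly convex quadratic potential game from equilibria observed with Gaussian noise of known variance. The potential and the right-hand sides of the constraints are affine in $p$ unknown parameters and vary with an observed context. The constraint matrix is known. We show that the complexity of this task is governed by the *circuit width* $k$ of the matrix, the largest number of slacks that change along an elementary direction. Under a quantitative constraint qualification, a stochastic first-order method drives the prediction error to zero at a polynomial rate, from any initialization and for any sequence of contexts. For fixed $k$, it runs in time polynomial in the size and conditioning of the game. Conversely, for every rational matrix, statistical-query learners need complexity $p^{\Omega(k)}$. If local pseudorandom generators exist, a family of such matrices is learnable in polynomial time in this setting exactly when its width is bounded.

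## 1. Introduction

A regulator who watches a market sees what firms produce, but not why. A firm may produce little because its costs are high, or because it has reached a capacity that changes with the weather. The two explanations predict different responses to a subsidy, so a useful model must account for both utilities and constraints.

Clarke, Dragotto, Fernández Fisac, and Stellato [1] formulated this joint learning task for quadratic potential games. Their algorithm identifies the active constraints of the current model and differentiates through its equilibrium. It performs well in experiments, but its guarantee concerns stationary points of a smoothed loss. The obstacle to a global guarantee is combinatorial. When capacities are unknown, even an exact observation does not reveal which constraints bind, and each observation admits exponentially many explanations.

In this paper, we determine when this obstacle can be overcome. We consider strongly convex potentials, a known constraint matrix, Gaussian noise of known variance, and utilities and right-hand sides that are affine in the parameters. The deciding quantity is the circuit width $k$. It can stay constant while the numbers of agents, constraints, and parameters grow. For example, $k\le l$ if every agent has $l$ private constraints and none are shared, however the utilities couple the agents.

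Our contributions are the following.

1. We give an algorithm whose mean squared prediction error over $K$ observations is $(B/\gamma)^{O(k)}K^{-1/8}$. Here $B$ bounds the size and conditioning of the game, and the equilibria must satisfy a constraint qualification with margin $\gamma$ (Theorem 5.1). Every prediction is an exact equilibrium of a game with the given constraint matrix.
2. We prove a statistical-query lower bound of $p^{\Omega(k)}$ for *every* rational constraint matrix (Theorem 6.1). Under a standard pseudorandomness assumption, bounded width is necessary and sufficient for polynomial-time learning (Corollary 6.1).
3. We show that two features of the result are unavoidable (Proposition 6.2). Under the same assumption, it fails if the constraint matrix is unknown. The learned capacities must also be allowed to leave the parametric family, because fitting the parameters themselves is NP-hard even for $k=1$.

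## 2. Related work

**Learning in games.** Most convex estimators treat the feasible sets as known. Examples are the variational-inequality loss [2], the Fenchel–Young loss for a single agent [3], and the game-theoretic suboptimality loss [4]. Bemporad and Tatarenko [5] learn unconstrained quadratic monotone games by semidefinite programming, but their formulation becomes bilevel once constraints are present.

**Inverse equilibrium with unknown constraints.** Aswani, Shen, and Siddiq [6] allow unknown constraints, prove consistency of least squares, and show that the general problem is NP-hard. Their general algorithm enumerates a grid of parameters. Ren, Mohajerin Esfahani, and Georghiou [7] learn feasible regions for a known linear objective. They obtain a convex program when the region is a scaled translate of a known set, and otherwise use local or mixed-integer methods.

With one scalar decision, our model is essentially max-affine regression [8, 9]. That literature treats an explicit list of affine pieces, whereas an equilibrium map of width one can already have exponentially many. We know of no earlier polynomial-time global guarantee for a growing number of coupled agents with unknown utilities and unknown context-dependent capacities.

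**Stochastic and moment methods.** We use several known tools:

- moment relaxations [10], and generalized eigenvalues that bound the support of a measure [11];
- products of equations that eliminate an unknown mode, as in hybrid system identification [12];
- unbiased estimation of polynomials of a Gaussian mean [13], and the splitting of a Gaussian observation [14];
- online gradient descent [15], combined with monotonicity in the spirit of [16, 17].

The new ingredient is the polynomial (8). It combines circuits with an exact cancellation to turn linear regret into a bound on the equilibrium error.

## 3. Problem formulation

**Definition 3.1 (Quadratic potential game).** Each of $n$ agents controls a block of $x\in\mathbf R^N$. Given parameters $\theta$ and a context $\mu$, the agents play the generalized Nash equilibrium that solves

$$
\text{minimize}\quad \Phi(x;\theta,\mu)=\tfrac12x^TR(\theta,\mu)x+c(\theta,\mu)^Tx\qquad\text{subject to}\quad Ax\le b(\theta,\mu).\tag{1}
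$$

The symmetric matrix $R$ and the vectors $c,b$ are affine in $\theta$, with coefficients that are arbitrary known functions of $\mu$. The known matrix $A$ has rows $a_1,\dots,a_M$ of norm at most one. The true parameter $\theta^\star$ lies in a convex set $\Theta\subseteq[-1,1]^p$ given by linear or linear matrix inequalities.

We fix a set $U\subseteq[M]$ of *uncertain* rows, which must contain every $j$ for which $b_j$ depends on $\theta$. The choice $U=[M]$ is always allowed, and it is the one summarized in the abstract and introduction. A smaller $U$ gives a faster algorithm when the noise is low.

Suppressing $\mu$, we write $F(\theta,x)=Rx+c$ and $s_j(\theta,x)=b_j-a_j^Tx$. The true equilibrium is $x^\star=x^\star(\mu)$, and a star denotes evaluation at $(\theta^\star,x^\star)$. There are multipliers $\lambda$ with

$$
F^\star+A^T\lambda=0,\qquad 0\le s^\star\perp\lambda\ge0.\tag{2}
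$$

In round $t=1,\dots,K$, the learner sees $\mu^t$, predicts $\hat x^t$, and then observes $\bar x^t=x^\star(\mu^t)+\sigma\xi^t$. The level $\sigma\ge0$ is known, and $\xi^t$ is a standard Gaussian vector independent of $\mu^t$ and the past. The contexts may depend on the past arbitrarily, so they may include the regulator's own interventions.

**Definition 3.2 (Circuit width).** A *circuit* is a unit vector $d$ in the row space of $A$ for which $\operatorname{supp}(Ad)$ is inclusion-minimal among all such vectors (see [18]). The *width* $k$ of $(A,U)$ is the maximum of $|\operatorname{supp}(Ad)\cap U|$ over circuits, or $1$ if this maximum is zero. We let $\kappa$ be the maximum of $1/|a_j^Td|$ over circuits $d$ and $j\in\operatorname{supp}(Ad)$.

**Proposition 3.1.** *If the rows of $A$ are linearly independent, then $k=1$. If each agent has at most $l\ge1$ uncertain private constraints and there are $r$ shared constraints in total, then $k\le(r+1)l+r$.*

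*Proof.* With independent rows, $Ad$ ranges over $\mathbf R^M$, so minimal supports are singletons.

For the second claim, write a circuit as $d=\sum_id_i$, where $d_i$ is supported on the variables of agent $i$. Suppose that $\operatorname{supp}(Ad)$ contains private rows of $r+2$ agents, and choose $r+1$ of them. Some nontrivial combination $d'$ of their vectors $d_i$ is orthogonal to the $r$ shared rows. Then $Ad'$ is nonzero and its support is strictly contained in that of $Ad$. Projecting $d'$ onto the row space contradicts minimality. So the support contains private rows of at most $r+1$ agents. ∎

**Assumption 1 (Size and conditioning).** A known number $B\ge2$ bounds $p,N,M,\sigma,\kappa$ and the description size of $\Theta$. In every context:

1. all coefficients of $R,c,b$ are at most $B$ in absolute value;
2. $R(\theta,\mu)\succeq I/B$ for all $\theta\in\Theta$;
3. problem (1) is feasible at $\theta^\star$, and $\|x^\star\|\le B$.

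The analysis in [1] assumes the linear independence constraint qualification. We use a quantitative variant, required only at the true equilibrium.

**Definition 3.3 (Regular context).** Let $\gamma\in(0,1]$. A context is *$\gamma$-regular* if every $j\in U$ with $s_j^\star=0$ satisfies
$$a_j\notin\operatorname{span}\{a_i:\ i\ne j,\ s_i^\star\le\gamma\}.$$

If the rows of $A$ are independent, every context is regular. A Cournot game with constraints $0\le x_i\le b_i(\theta,\mu)$ and $U=[M]$ has $k=2$ and $\kappa=1$. Its contexts are $\gamma$-regular whenever all true capacities exceed $\gamma$.

## 4. Our method

The method maintains pseudo-moments of $\theta$. In each round it converts them into a game, predicts the equilibrium of that game, and takes a gradient step on a linear function of the pseudo-moments. It uses the constant $\Lambda=B^7$ and a weight $\rho\ge1$ chosen below.

### 4.1 Moment formulation

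Let $\mathcal M$ be the set of linear functionals $L$ on polynomials in $\theta$ of degree at most $2k+1$ such that

$$
L[1]=1,\qquad L[\theta]\in\Theta,\qquad |L[\theta^\alpha]|\le1,\qquad L[(1\pm\theta_i)q^2]\ge0
$$

for all monomials $\theta^\alpha$, all $i$, and all polynomials $q$ of degree at most $k$. We identify $L$ with its vector of values on monomials, which has dimension $D\le(p+1)^{2k+1}$.

The set $\mathcal M$ is compact and convex, and it is described by linear matrix inequalities. It contains the evaluation functional $L^\star$ at $\theta^\star$. The absolute values of the coefficients of $b_j$ sum to at most $2B^2$, so every $L\in\mathcal M$ satisfies

$$
L[q^2]\ge0,\qquad |L[b_jq^2]|\le2B^2L[q^2].\tag{3}
$$

Let $\|q\|$ be the Euclidean norm of the coefficients of $q$. Given $L$ and a context, we estimate the capacity of each row $j\in U$ by

$$
\hat b_j=\min\{L[b_jq^2]+\rho^{-2}\|q\|^2:\ L[q^2]=1,\ \deg q\le k\}.\tag{4}
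$$

This is a generalized eigenvalue problem. Let $q_j$ be a minimizer, and put $\hat s_j(x)=\hat b_j-a_j^Tx$. Using (3) and the feasible point $q=1$, we get $|\hat b_j|\le3B^2$ and $\|q_j\|^2\le5B^2\rho^2$. Moreover,

$$
L[(b_j-\hat b_j)q^2]+\rho^{-2}\|q\|^2\ge0\quad(\deg q\le k),\qquad L[q_j^2s_j(\cdot,x)]\le\hat s_j(x).\tag{5}
$$

The first inequality follows by rescaling $q$ if $L[q^2]>0$, and from (3) otherwise. The second holds because $L[b_jq_j^2]\le\hat b_j$.

Let $X_0$ be the polyhedron defined by the rows outside $U$, and let $\hat\theta=L[\theta]$. The prediction is

$$
\hat x=\operatorname*{argmin}_{x\in X_0}\ \Phi(x;\hat\theta,\mu)+\Lambda\sum_{j\in U}(a_j^Tx-\hat b_j)_+.\tag{6}
$$

Put $v_j=(a_j^T\hat x-\hat b_j)_+$. By optimality, there are $\hat\lambda_j\in[0,\Lambda]$ such that

$$
\Big(F(\hat\theta,\hat x)+\sum_{j\in U}\hat\lambda_ja_j\Big)^T(x-\hat x)\ge0\quad(x\in X_0),\qquad \hat\lambda_j(a_j^T\hat x-\hat b_j)=\Lambda v_j.\tag{7}
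$$

In particular, $\hat x$ is the exact equilibrium of the game with potential $\Phi(\cdot;\hat\theta,\mu)$ and capacities $\hat b_j+v_j$ for $j\in U$.

### 4.2 A polynomial in place of the active set

Let $Z\subseteq[M]\setminus U$ be a guess of which known rows are active. We call $Z$ *correct* if

$$\{i\notin U:s_i^\star=0\}\subseteq Z\subseteq\{i\notin U:s_i^\star\le\gamma\}.$$

When $U=[M]$, the empty guess is always correct. We never guess which uncertain rows are active.

For $J\subseteq U$, let $P_J$ be the orthogonal projector onto the vectors orthogonal to all rows in $Z\cup(U\setminus J)$. For $j\in U$, define the stacked vector of polynomials

$$
h_j(\theta,x)=\Big(P_JF(\theta,x)\prod_{i\in J\setminus\{j\}}s_i(\theta,x)\Big)_{j\in J\subseteq U,\ |J|\le k}.
$$

Its entries have degree at most $k$ in $\theta$ and at most $k$ in $x$. It will serve as a polynomial substitute for the multiplier $\lambda_j$.

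Let $H_j(x)$ be the sum of the squares of the $\theta$-coefficients of all entries of $h_j(\cdot,x)$, and set

$$
G_j(x)=L\big[(b_j-\hat b_j)\|h_j(\cdot,x)\|^2\big]+\rho^{-2}H_j(x).
$$

Here $\|h_j\|^2$ is the sum of the squares of the entries of $h_j$. By (5), the polynomial $G_j$ is nonnegative everywhere. Finally, define

$$
\begin{aligned}
Q(\theta,x)={}&F(\theta,x)^T(x-\hat x)-\Lambda\sum_{j\in U}v_j+\rho\sum_{j\in U}\hat s_j(x)\,(b_j(\theta)-\hat b_j)\,\|h_j(\theta,x)\|^2\\
&-\sum_{j\in U}\big(\hat\lambda_j+\rho G_j(x)\big)\,q_j(\theta)^2s_j(\theta,x).
\end{aligned}\tag{8}
$$

This polynomial has degree at most $2k+1$ in each of $\theta$ and $x$. Under $L$, the terms weighted by $\rho$ cancel, up to the regularization in (4). At the true parameter and equilibrium, they instead produce a negative square that absorbs the error in the capacities.

### 4.3 The algorithm

We need the coefficients of $Q(\cdot,x^\star)$, but $x^\star$ is not observed. For a multi-index $\beta$, define the scaled Hermite polynomial
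$$\mathrm{He}_\beta(y)=\mathbf E_w\big[(y+\mathrm i\sqrt2\,\sigma w)^\beta\big],\qquad w\sim\mathcal N(0,I).$$
If $y\sim\mathcal N(x,2\sigma^2I)$, then $\mathbf E\,\mathrm{He}_\beta(y)=x^\beta$, because positive powers of a rotation-invariant complex Gaussian have mean zero.

Set $\omega=0$ if $U=[M]$ or $\sigma=0$, and $\omega=\exp(-\gamma^2/(32\sigma^2))$ otherwise.

> **Algorithm 1 (Moment descent)**
>
> Set $\rho=\min\{K^{1/8},1/\omega\}$ and $\eta=\rho^{-3}K^{-1/2}$. Choose any $L^1\in\mathcal M$. For $t=1,\dots,K$:
>
> 1. Read $\mu^t$, solve (4) and (6) with $L=L^t$, and predict $\hat x^t$.
> 2. Read $\bar x^t$, draw $z\sim\mathcal N(0,I)$, and set $y^\pm=\bar x^t\pm\sigma z$.
> 3. Set $Z=\{i\notin U:b_i-a_i^Ty^+\le\gamma/2\}$.
> 4. Expand (8) as $Q=\sum Q_{\alpha\beta}\theta^\alpha x^\beta$, and set $g^t_\alpha=\sum_\beta Q_{\alpha\beta}\mathrm{He}_\beta(y^-)$.
> 5. Let $L^{t+1}$ be the Euclidean projection of $L^t-\eta g^t$ onto $\mathcal M$.
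>
> Return $L^t$ for a uniformly random $t\in[K]$.

As usual, we count eigenvalue problems and convex quadratic and semidefinite programs as polynomial-time operations. Given the coefficients of $R,c,b$ in the current context, each round then takes time $B^{O(k)}$.

## 5. Convergence analysis

All constants in $O(\cdot)$ in this section are absolute. Assumption 1 gives $\|F(\theta,x^\star)\|\le B^6$ for every $\theta\in\Theta$. We first relate $h_j$ to the multipliers in (2).

**Proposition 5.1.** *Let $Z$ be correct and $j\in U$. Then $h_j^\star s_j^\star=0$. If the context is also $\gamma$-regular, then*
$$\lambda_j\le\Lambda,\qquad\lambda_j\le\kappa\gamma^{1-k}\|h_j^\star\|.$$

*Proof.* Known rows outside $Z$ have zero multipliers, and $P_J$ annihilates the rows in $Z\cup(U\setminus J)$. Hence $P_JF^\star=-\sum_{i\in J}\lambda_iP_Ja_i$. By complementarity, multiplying by $\prod_{i\in J}s_i^\star$ gives zero. This proves the first claim.

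For the second, we may assume $\lambda_j>0$, so $s_j^\star=0$. Let $W=\{i\ne j:s_i^\star\le\gamma\}$. Choose a maximal independent set of rows in $W$. By regularity, we can add $a_j$ to it and then complete it with further rows to a basis of the row space. Let $d$ be a unit vector in the row space that is orthogonal to all basis rows except $a_j$.

Any $d'$ in the row space with $\operatorname{supp}(Ad')\subseteq\operatorname{supp}(Ad)$ is orthogonal to the same basis rows, and is therefore a multiple of $d$. So $d$ is a circuit, and $|a_j^Td|\ge1/\kappa$. Since $d$ is orthogonal to all rows in $W$, equation (2) gives
$$|d^TF^\star|=\lambda_j|a_j^Td|\ge\lambda_j/\kappa.$$
Thus $\lambda_j\le\kappa\|F^\star\|\le\Lambda$.

Now take $J=\operatorname{supp}(Ad)\cap U$. It contains $j$ and has at most $k$ elements. Since $Z\subseteq W$, we have $P_Jd=d$. Every $i\in J\setminus\{j\}$ lies outside $W$, so $s_i^\star>\gamma$. Therefore
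$$\|h_j^\star\|\ge\gamma^{k-1}\|P_JF^\star\|\ge\gamma^{k-1}|d^TF^\star|\ge\gamma^{k-1}\lambda_j/\kappa.\qquad∎$$

The next result shows that $Q(\cdot,x^\star)$ separates $L$ from $L^\star$ whenever the prediction is poor.

**Proposition 5.2.** *For every $L\in\mathcal M$, every context, and every $Z$,*

$$
L[Q(\cdot,x^\star)]\ge\|\hat x-x^\star\|^2/B-B^{O(k)}/\rho.\tag{9}
$$

*Moreover,*

$$
Q^\star\le\begin{cases}(B/\gamma)^{O(k)}/\rho&\text{if $Z$ is correct and the context is $\gamma$-regular},\\ B^{O(1)}&\text{if $Z$ is correct},\\ B^{O(k)}\rho&\text{always.}\end{cases}\tag{10}
$$

*Proof.* In this proof, $\hat s_j,G_j,H_j$ are evaluated at $x^\star$, and sums over $j$ run over $U$. Apply $L$ to (8). Using $\hat\lambda_j+\rho G_j\ge0$ and the second inequality in (5),

$$
\begin{aligned}
L[Q(\cdot,x^\star)]&\ge F(\hat\theta,x^\star)^T(x^\star-\hat x)-\Lambda\sum_jv_j+\sum_j\Big(\rho\hat s_j(G_j-\rho^{-2}H_j)-(\hat\lambda_j+\rho G_j)\hat s_j\Big)\\
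&=F(\hat\theta,x^\star)^T(x^\star-\hat x)-\sum_j(\Lambda v_j+\hat\lambda_j\hat s_j)-\rho^{-1}\sum_j\hat s_jH_j.
\end{aligned}
$$

Since $x^\star\in X_0$, the conditions (7) give

$$
\sum_j(\Lambda v_j+\hat\lambda_j\hat s_j)=\sum_j\hat\lambda_ja_j^T(\hat x-x^\star)\le F(\hat\theta,\hat x)^T(x^\star-\hat x).
$$

Now (9) follows from $R(\hat\theta,\mu)\succeq I/B$ and $\sum_j|\hat s_j|H_j\le B^{O(k)}$.

We turn to (10). The last sum in (8) is nonnegative at $(\theta^\star,x^\star)$, so dropping it gives an upper bound on $Q^\star$. Strong convexity and (7) imply
$$\|\hat x-x^\star\|\le B\,\Big\|F(\hat\theta,x^\star)+\sum_j\hat\lambda_ja_j\Big\|\le B^{O(1)}.$$
Hence $F^{\star T}(x^\star-\hat x)\le B^{O(1)}$. The third bound follows by bounding the remaining factors in absolute value.

If $Z$ is correct, then $h_j^\star s_j^\star=0$. Since $b_j(\theta^\star)-\hat b_j=s_j^\star-\hat s_j$, we obtain

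$$
Q^\star\le F^{\star T}(x^\star-\hat x)-\Lambda\sum_jv_j-\rho\sum_j\hat s_j^2\|h_j^\star\|^2.
$$

This gives the second bound.

Suppose also that the context is regular. By (2),
$$F^{\star T}(x^\star-\hat x)=\sum_{i=1}^M\lambda_ia_i^T(\hat x-x^\star).$$
Rows outside $U$ contribute at most zero, by complementarity and $\hat x\in X_0$. For $j\in U$, we have $a_j^T(\hat x-x^\star)\le v_j+\hat s_j$. Both bounds of Proposition 5.1 now yield

$$
Q^\star\le\sum_j\Big(\kappa\gamma^{1-k}|\hat s_j|\,\|h_j^\star\|-\rho\,\hat s_j^2\|h_j^\star\|^2\Big)\le\frac{M\kappa^2\gamma^{2-2k}}{4\rho}.\qquad∎
$$

**Theorem 5.1 (Global convergence).** *Suppose Assumption 1 holds, and let $\gamma\in(0,1]$. Let $\zeta$ be the expected fraction of rounds whose context is not $\gamma$-regular. For an absolute constant $C$, Algorithm 1 satisfies*

$$
\frac1K\sum_{t=1}^K\mathbf E\|\hat x^t-x^\star(\mu^t)\|^2\le(B/\gamma)^{Ck}\big(K^{-1/8}+\omega\big)+B^C\zeta.
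$$

*If the contexts are i.i.d., the returned predictor has the same bound on its expected error at a fresh context.*

*Proof.* Condition on the past and on $\mu^t$. The vectors $y^+$ and $y^-$ are then independent with law $\mathcal N(x^\star,2\sigma^2I)$. The polynomial $Q$ does not depend on $y^-$, so

$$
\mathbf E\langle g^t,L^t-L^\star\rangle=\mathbf E\big[L^t[Q(\cdot,x^\star)]-Q^\star\big].
$$

The guess $Z$ is correct unless $|a_i^T(y^+-x^\star)|>\gamma/2$ for some $i\notin U$. By the Gaussian tail bound, this has probability at most $2M\omega^2\le2M\rho^{-2}$. Proposition 5.2 therefore gives

$$
\frac1{BK}\sum_t\mathbf E\|\hat x^t-x^\star(\mu^t)\|^2\le\frac1K\sum_t\mathbf E\langle g^t,L^t-L^\star\rangle+\frac{(B/\gamma)^{O(k)}}\rho+B^{O(1)}\zeta.\tag{11}
$$

Next we bound $g^t$. Let $|\cdot|_1$ denote the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative, and applying $L\in\mathcal M$ to the $\theta$ variables does not increase it.

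Each $h_j$ has at most $NM^{k-1}$ entries, each a product of at most $k$ polynomials of norm $B^{O(1)}$. Thus $\|h_j\|^2$, $H_j$, and $G_j$ have norm $B^{O(k)}$. Also $|q_j^2|_1\le D\|q_j\|^2\le B^{O(k)}\rho^2$. It follows that $|Q|_1\le B^{O(k)}\rho^3$.

For $|\beta|\le2k+1$, Jensen's inequality gives

$$
\mathbf E\,\mathrm{He}_\beta(y^-)^2\le\mathbf E\|x^\star+\sqrt2\sigma(w'+\mathrm iw)\|^{2|\beta|}\le B^{O(k)},
$$

where $w,w'$ are independent standard Gaussian vectors and we used $k\le B$. By Minkowski's inequality, $\mathbf E\|g^t\|^2\le B^{O(k)}\rho^6$.

Projection onto $\mathcal M$ is nonexpansive and $L^\star\in\mathcal M$, so

$$
\|L^{t+1}-L^\star\|^2\le\|L^t-L^\star\|^2-2\eta\langle g^t,L^t-L^\star\rangle+\eta^2\|g^t\|^2.
$$

Summing over $t$, and using $\|L^1-L^\star\|^2\le4D$ and $\rho^4\le\sqrt K$, we obtain

$$
\frac1K\sum_t\mathbf E\langle g^t,L^t-L^\star\rangle\le\frac{2D}{\eta K}+\eta B^{O(k)}\rho^6\le\frac{B^{O(k)}\rho^3}{\sqrt K}\le\frac{B^{O(k)}}\rho.
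$$

Substituting into (11) and using $1/\rho\le K^{-1/8}+\omega$ proves the bound. For i.i.d. contexts, $L^t$ is independent of $\mu^t$, which gives the last statement. ∎

With $U=[M]$ and regular contexts, error $\varepsilon$ is reached with $(B/\gamma)^{O(k)}\varepsilon^{-8}$ observations, at any noise level $\sigma\le B$. With a smaller $U$, known constraints such as the flow constraints of a congestion game do not count toward the width. The price is the term $\omega$, which vanishes for exact data and is exponentially small in $\gamma^2/\sigma^2$.

No constraint qualification is needed when the right-hand sides vary enough across contexts.

**Corollary 5.1.** *Let Assumption 1 hold, with $U=[M]$ and i.i.d. contexts. Suppose that at $\theta^\star$ each $b_i$ has a conditional density bounded by $\phi\ge1$, given $R$, $c$, and the other entries of $b$. Then Algorithm 1 reaches expected error $\varepsilon\in(0,1)$ in time $(B\phi/\varepsilon)^{O(k)}$.*

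*Proof.* In an irregular context, either the active rows are dependent or some slack lies in $(0,\gamma]$. The first event forces one of finitely many nontrivial linear relations on $b$, so it has probability zero.

If $s_i^\star>0$, then $x^\star$ also solves (1) with row $i$ deleted, and that solution does not depend on $b_i$. Hence $\Pr(0<s_i^\star\le\gamma)\le\phi\gamma$, and $\zeta\le M\phi\gamma$. Apply Theorem 5.1 with $\gamma=\varepsilon/(2B^{C+1}\phi)$. ∎

## 6. Computational limits

We now show that large width is an obstruction in every matrix. Fix a pair $(A,U)$ with $A$ rational and width $k\ge2$, fix $\sigma\ge0$, and put $m=\lceil k/2\rceil$. In this section $p\to\infty$, and constants may depend on $A$ and $\sigma$.

### 6.1 Games along a circuit

**Proposition 6.1.** *There are $d\ne0$ and $\gamma_0>0$, depending only on $(A,U)$, with the following property. Let $\ell_1,\dots,\ell_m$ be context-dependent affine functions of $\theta$. Suppose that in every context their values at $\theta^\star$ are nonnegative integers, at most one of which is zero. Set $f(\mu)=0$ if one is zero, and $f(\mu)=1$ otherwise. Then there is a game (1) with matrix $A$, uncertain rows $U$, $R=I$, and constant $c$, in which every context is $\gamma_0$-regular and $x^\star(\mu)=f(\mu)d$.*

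*Proof.* Take a circuit $d$ that attains the width. After changing its sign if necessary, at least $m$ uncertain rows have $a_j^Td>0$. Number $m$ of them $1,\dots,m$.

The rows orthogonal to $d$ span a hyperplane of the row space. Otherwise the row space would contain a vector independent of $d$ and orthogonal to them, and combining it with $d$ would give a smaller support. Let $W$ index a basis of this hyperplane chosen among those rows. Since $d$ is determined up to scale by rational equations, we may rescale it to be rational with $\|d\|\le1$.

Set $b_i=0$ for $i\in W$, $b_j=2(a_j^Td)\ell_j$ for $j\le m$, and $b_i=2$ for all other rows. Let $c=-d-u_0\sum_{i\in W}a_i$ for a large constant $u_0$.

If $f=1$, then $x=d$ is feasible and satisfies (2) with multipliers $u_0$ on $W$. If $\ell_j=0$, write $d=u_ja_j+\sum_{i\in W}u_ia_i$, where $u_j=\|d\|^2/(a_j^Td)>0$. Then $x=0$ is feasible and satisfies (2) with multiplier $u_j$ on row $j$ and multipliers $u_0+u_i\ge0$ on $W$.

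In both cases the active rows are independent, and every other slack is at least $2\gamma_0:=\min_{j\le m}a_j^Td$. ∎

Put $\varepsilon_0=\|d\|^2/100$. We say that a learner *succeeds* on $(A,U)$ if its expected error at a fresh context is at most $\varepsilon_0$ on all instances with $B=O(p)$ and i.i.d. $\gamma_0$-regular contexts. In the games above, rounding its prediction to the nearer of $0$ and $d$ predicts $f$ with error probability at most $1/25$.

### 6.2 Lower bounds

A *statistical-query* learner accesses the data only by requesting expectations of $[-1,1]$-valued functions of $(\mu,\bar x)$, each answered within a tolerance $\tau$. For unrestricted learners, we use the local pseudorandom generator assumption of Daniely and Vardi [19].

**Assumption 2.** For every $e>1$, there are an integer $w$ and a predicate $P:\{0,1\}^w\to\{0,1\}$ with the following property. Draw $\theta$ uniformly from $\{0,1\}^p$, and draw $p^e$ independent uniform ordered $w$-tuples $S$ of distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the labels $P(\theta_S)$ from uniform random labels with advantage above $1/3$.

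**Theorem 6.1.**

1. *For every rational pair $(A,U)$ of width $k\ge2$, a statistical-query learner that succeeds with $T$ queries of tolerance $\tau$ has $T/\tau^2=\Omega(p^{(k-1)/2})$.*
2. *Under Assumption 2, for every integer $e\ge2$ there is $k_0$ such that, for every rational pair of width at least $k_0$, no polynomial-time learner succeeds with fewer than $p^e$ observations.*

*Both statements hold for every fixed $\sigma\ge0$, including $\sigma=0$.*

*Proof.* For the first part, we use the parity argument of [20]. Let $p_0=\lfloor\sqrt p\rfloor$, let $\mu$ be uniform on $\{0,1\}^{p_0}$, and let $S\subseteq[p_0]$ have size $2m-1\ge k-1$. The functions
$$\ell_j=\Big(\sum_{i\in S}\mu_i-2(j-1)\Big)^2,\qquad j=1,\dots,m,$$
are affine in the parameters $\theta^\star_{ii'}=\mathbf 1[i,i'\in S]$. They satisfy the hypotheses of Proposition 6.1, and $f$ is the parity of $\mu$ on $S$.

After averaging over the noise, a query has the form $\psi_0(\mu)+\psi_1(\mu)(-1)^{f(\mu)}$ with $|\psi_1|\le1$. Answer it with $\mathbf E\psi_0$ whenever this is within tolerance. By Parseval's identity, this answer is invalid for at most $\tau^{-2}$ sets $S$.

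Fix the learner's random bits. All but $T/\tau^2$ sets then produce the same transcript and the same rounded predictor. By Parseval again, that predictor has error below $1/4$ for at most four sets. Averaging over $S$ and the random bits, success requires

$$
\frac14\left(1-\frac{T/\tau^2+4}{\binom{p_0}{2m-1}}\right)\le\frac1{25}.
$$

This proves the first part.

For the second, we follow the reduction scheme of [19]. Take $w$ and $P$ from Assumption 2 and set $k_0=2^{w+1}$, so that $m\ge2^w$. The context is a tuple $S$, and $\theta^\star$ is the seed. For each $u\in P^{-1}(0)$, let $\ell_u$ be the Hamming distance between $\theta_S$ and $u$, written as an affine function of $\theta$. Set the unused functions equal to $1$. Proposition 6.1 applies with $f=P(\theta^\star_S)$.

Given a challenge, multiply the labels by $d$, add Gaussian noise, and run the learner on all but the last example. Accept if its rounded prediction matches the last label. A successful learner makes us accept with probability at least $24/25$ on pseudorandom labels, and exactly $1/2$ on random labels. This contradicts Assumption 2. ∎

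**Corollary 6.1 (Dichotomy).** *Suppose Assumption 2 holds, and let $\mathcal A$ be any family of rational matrices, with all rows uncertain. Consider games with a matrix in $\mathcal A$ that satisfy Assumption 1 and have i.i.d. $\gamma$-regular contexts. They can be learned to expected error $\varepsilon$ in time $\operatorname{poly}(B,1/\gamma,1/\varepsilon)$ if and only if the widths in $\mathcal A$ are bounded. For $\sigma=0$, the same holds for any family of rational pairs $(A,U)$.*

*Proof.* Sufficiency is Theorem 5.1 with $\omega=\zeta=0$. For necessity, choose $e$ larger than the degree of the polynomial, and apply Theorem 6.1 to one member of the family with width at least $k_0$. ∎

Finally, we show why the matrix must be known and why the learner does not return a single parameter vector.

**Proposition 6.2.**

1. *Under Assumption 2, the polynomial-time guarantee for width one fails if $A$ may depend affinely on $\theta$, even when $A(\theta^\star,\mu)$ always has independent rows.*
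2. *With one agent, one variable, and one constraint, it is NP-hard to distinguish datasets that some $\theta\in\Theta$ fits exactly from those on which every $\theta\in\Theta$ has total squared error at least $1/16$.*

*Proof.* For the first part, take the functions $\ell_j$ from the second part of Theorem 6.1. Consider the potential $\frac12\|x\|^2-x_0$ on $\mathbf R^{m+1}$, with constraints $x_0+\ell_jx_j\le2\ell_j$ for $j=1,\dots,m$. Its equilibrium is $(f,0,\dots,0)$.

The rows are independent because at most one $\ell_j$ vanishes. The $\ell_j$ are bounded integers, so after a constant rescaling of the rows, $\kappa$ is bounded independently of $p$. The same distinguisher rules out every exponent $e$.

For the second part, the potential $\frac12x^2-ux$ with constraint $x\le b$ has equilibrium $\min\{u,b\}$. Given a 3-CNF formula, let $\Theta=[0,1]^p$ and represent its literals by $\theta_i$ and $1-\theta_i$. For each variable, include a context with $u=\theta_i$, $b=1-\theta_i$, and observation $0$. For each clause, include a context with $u=1$, $b$ equal to the sum of its literals, and observation $1$.

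A satisfying assignment fits the data exactly. Conversely, suppose the total squared error is below $1/16$. Then every literal is below $1/4$ or above $3/4$, and every clause sums to more than $3/4$. So each clause contains a literal above $3/4$, and rounding $\theta$ satisfies the formula. ∎

## 7. Conclusions

For strongly convex quadratic potential games with a known constraint matrix, regular contexts, and known Gaussian noise, bounded circuit width allows utilities and capacities to be learned jointly in polynomial time. The guarantee concerns predicted equilibria, and it needs neither a good initialization nor a distributional model of the contexts. Under Assumption 2, no family of rational matrices of unbounded width admits such a guarantee.

We have not optimized the exponent $1/8$ or tested the method numerically. It remains open whether regularity can be dropped altogether, and whether the term $\omega$ can be removed when known rows are excluded from the width.
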